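# How much should the residuals be smoothed? The level error of the smooth residual bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the level of the smooth residual bootstrap depends on its smoothing parameter $a$, for the Cramér–von Mises statistic of residuals in homoscedastic nonparametric regression. The regression function is twice continuously differentiable and is fitted by piecewise linear least squares with cell width $h$, where $n^{-1/2+c}\le h\le n^{-1/4}$. The error density and the smoothing kernel are smooth and rapidly decreasing, and $n^{-1/2}\le a\le n^{-c}$. To leading order, the level error is a multiple of $a^2$ minus an explicit term of order $(nh)^{-2}(a+(nh)^{-1/2})^{-3}$. When the coefficient of $a^2$ is nonzero, the optimal order of $a$ is $(nh)^{-2/5}$. This choice gives a level error $O((nh)^{-4/5})$, which is of smaller order than the error made with the exact quantile of the limit distribution.

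AMS Classification: 62G09, 62G08, 62E20

Keywords and Phrases: Cramér–von Mises statistic, level error, residual empirical process, smoothing parameter

## 1 Introduction

The empirical process of nonparametric regression residuals has a Gaussian limit that depends on the unknown error density [Akritas and Van Keilegom (2001)]. Critical values are therefore usually obtained by resampling. In the smooth residual bootstrap, each resampled residual is perturbed by independent noise of size $a$. Its consistency was proved by Koul and Lahiri (1994) for linear models and by Neumeyer (2006) for nonparametric regression. Later applications include Bissantz, Chown and Dette (2016) and Tan, Guo and Zhu (2022). Neumeyer and Van Keilegom (2019) showed that even $a=0$ is consistent.

These theorems cannot distinguish between values of $a$, although simulations do. Neumeyer (2006, section 5) tried multiples of $n^{-1/3}$ and $n^{-1/4}$. The choice mattered little for normal errors, large values led to too many rejections for some other error laws, and omitting the smoothing led to far too few. Neumeyer and Van Keilegom (2019) suggested the roughness of the resampling distribution as the cause of the last effect. Smoothing has been analysed to higher order for quantiles and $L^1$ regression [Hall, DiCiccio and Romano (1989), De Angelis, Hall and Young (1993), Ho and Lee (2005)]. For nonparametric residual processes we know of no published rate for the level error.

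We ask which $a$ gives the most accurate level, and answer this for the Cramér–von Mises statistic $T_n$ of Neumeyer's simulations. Suppose the fit is piecewise linear on cells of width $h$ and that assumptions A.1–5 below hold. If $a\sqrt{nh}\to\infty$, our main theorem gives, for the bootstrap critical value $\hat q_n$,

$$
P(T_n>\hat q_n)-\alpha=-A_1a^2-\frac{A_2}{(nh)^2a^3}+o\Big(a^2+\frac1{(nh)^2a^3}\Big),\qquad A_2>0 .
$$

The second term is caused by the nonparametric fit. Refitting blurs the bootstrap errors on the scale $(nh)^{-1/2}$, so the mean of the bootstrap process contains the *derivative* of the estimated error density. The sampling noise in this derivative inflates the critical value. As a result, the best $a$ is governed by the local sample size $nh$.

Several ingredients of the proof are known. The drift of residual processes with many fitted parameters goes back to Portnoy (1986) and Mammen (1996). The symmetrization bound for characteristic functions of quadratic forms is due to Götze (1979); see also Bentkus and Götze (1997). The cancellation of terms of order $n^{-1/2}$ by parity is familiar from two-sided bootstrap intervals [Hall (1992)]. We do not treat the Kolmogorov–Smirnov statistic, Nadaraya–Watson residuals, or $a<n^{-1/2}$.

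Section 2 introduces the statistic and gives the error of the limit approximation. Section 3 contains the bootstrap expansion, and section 4 applies it to the choice of $a$. Auxiliary results are collected in section 5, and the main results are proved in section 6.

## 2 The residual-based Cramér–von Mises statistic

Consider the model

$$
Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$

with design points in $[0,1]$. Divide $[0,1]$ into $M=1/h$ cells of equal length, and let $\hat m$ be the least squares line on each cell. Put

$$
N=nh,\qquad \tau=N^{-1/2}.
$$

Let $\mathcal I_j$ be the set of indices in cell $j$ and let $N_j$ be its size. Fix $\alpha\in(0,1)$ and $c\in(0,1/5)$.

- **A.1** The function $m$ is twice continuously differentiable on $[0,1]$. The design is deterministic. For some constant $C_0$ we have $N/C_0\le N_j\le C_0N$, and the empirical variance of the design points in each cell is at least $h^2/C_0$.
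- **A.2** The errors are independent and identically distributed, with distribution function $F$, mean zero and variance $\sigma^2$. Their density $f$ is a Schwartz function, that is, $f$ and all its derivatives decrease faster than any power.
- **A.3** The cell width satisfies $n^{-1/2+c}\le h\le n^{-1/4}$.

An i.i.d. design, independent of the errors and with density bounded away from zero and infinity, satisfies the design condition with probability $1-O(n^{-1})$. The results then hold conditionally on the design. Assumption A.2 covers the normal, skew-normal, logistic and Gumbel laws. Assumption A.3 includes the bandwidth range of Neumeyer (2006).

The hat matrix $P=(P_{il})$ is an orthogonal projection. It has one block of rank two for each cell, and each block reproduces constants. The residual vector is $\hat\varepsilon=(I-P)\varepsilon+r$ with $r=(I-P)(m(X_i))_i$. By A.1,

$$
|P_{il}|\le C\tau^2,\qquad P_{ii}\ge\tau^2/C,\qquad \frac1n\sum_iP_{ii}=2\tau^2,\qquad |r_i|\le Ch^2,\qquad \sum_{i\in\mathcal I_j}r_i=0 . \tag{2.2}
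$$

Let $\hat F_n$ be the empirical distribution function of the residuals, and put

$$
R_n=\sqrt n(\hat F_n-F),\qquad T_n=\int R_n^2\,d\hat F_n .
$$

For a centered distribution function $G$ with density $g$ and variance $\sigma_G^2$, define $\ell_G(x)=I\{x\le\cdot\}-G+xg$ and $U_G(y)=\int_{-\infty}^yx\,dG(x)$. Let $\Gamma_G$ be the centered Gaussian process with the covariance of $\ell_G(\varepsilon)$ for $\varepsilon\sim G$, namely

$$
C_G(y,z)=G(y\wedge z)-G(y)G(z)+g(y)U_G(z)+U_G(y)g(z)+\sigma_G^2g(y)g(z). \tag{2.3}
$$

The limit of $T_n$ is $T=\int\Gamma_F^2\,dF$. This is a weighted sum of independent $\chi_1^2$ variables with infinitely many positive weights. Its characteristic function therefore decreases faster than any power, and its density $p$ is smooth and positive on $(0,\infty)$. Let $q=q(F)$ be its $(1-\alpha)$-quantile.

**Theorem 2.1** *Under A.1–3 there is a constant $A_0=A_0(F,\alpha)>0$ such that*

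$$
P(T_n>q)=\alpha+\frac{A_0+o(1)}{nh^2}.
$$

## 3 Smooth residual bootstrap

The residuals sum to zero, so they need no centering. The bootstrap errors $\varepsilon_i^*$ are drawn independently from the density

$$
\tilde f_n(y)=\frac1{na}\sum_{i=1}^nk\Big(\frac{y-\hat\varepsilon_i}{a}\Big),
$$

whose distribution function is denoted by $\tilde F_n$.

- **A.4** The kernel $k$ is a symmetric Schwartz density with variance one.
- **A.5** The smoothing parameter $a=a_n$ is deterministic, and $n^{-1/2}\le a\le n^{-c}$.

Put $Y_i^*=\hat m(X_i)+\varepsilon_i^*$ and refit. The new residuals are $(I-P)\varepsilon^*$. With their empirical distribution function $\hat F_n^*$, define

$$
T_n^*=n\int(\hat F_n^*-\tilde F_n)^2\,d\hat F_n^*.
$$

Let $\hat q_n$ be the conditional $(1-\alpha)$-quantile of $T_n^*$, and let $q_n$ be the $(1-\alpha)$-quantile of $T_n$.

Two quantities describe the bias of $\hat q_n$. The first is

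$$
\dot q=\frac{d}{dv}\,q\big(F*\mathcal N(0,v)\big)\Big|_{v=0+},
$$

whose existence is shown in section 6. The second is

$$
V_n=\frac{\int f^2}{2\pi}\int k^\wedge(a\omega)^2\,\frac{(1-\mu(\omega))^2}{\omega^2}\,d\omega,
\qquad \mu(\omega)=\frac1n\sum_{i=1}^ne^{-\sigma^2P_{ii}\omega^2/2}, \tag{3.1}
$$

where $x^\wedge(\omega)=\int e^{\mathrm i\omega y}x(y)\,dy$. By (2.2), $1-\mu(\omega)\asymp\min(1,\tau^2\omega^2)$. This gives the first of the following statements, and dominated convergence gives the second:

$$
V_n\asymp\frac{\tau^4}{(a+\tau)^3};\qquad
V_n\sim\frac{B\tau^4}{a^3}\ \text{ if }\frac a\tau\to\infty,\quad\text{where } B=\sigma^4\int f^2\int (k')^2 . \tag{3.2}
$$

Remainders are measured against

$$
e_n=a^2+\frac{\tau^4}{(a+\tau)^3}.
$$

**Lemma 3.1** *Assume A.1–5. There are $\kappa=\kappa(c)>0$ and deterministic functions $u_n$, with $L^1$ and $L^2$ norms at most $n^{o(1)}$, such that with probability $1-O(n^{-1})$,*

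$$
\hat q_n=q_n+V_n+\dot q\,a^2-n^{-1/2}\int R_n(y)u_n(y)\,dy+O(n^{-\kappa}e_n).
$$

The bound $n^{-1/2+o(1)}$ on the random term can be much larger than $e_n$. That term is odd in $R_n$, however, and it drops out of the level.

**Theorem 3.2** *Assume A.1–5. For some $\kappa=\kappa(c)>0$,*

$$
P(T_n>\hat q_n)=\alpha-p(q)\big(V_n+\dot q\,a^2\big)+O(n^{-\kappa}e_n).
$$

## 4 Application to the choice of the smoothing parameter

The following corollary is immediate from Theorem 3.2 and (3.2).

**Corollary 4.1** *Assume A.1–5, and put $E_n=P(T_n>\hat q_n)-\alpha$.*

**(i)** *If $a=O((nh)^{-1/2})$, then $-E_n\asymp(nh)^{-1/2}$.*

**(ii)** *If $a=b\,(nh)^{-2/5}$ with fixed $b>0$, then*

$$
(nh)^{4/5}E_n\to-p(q)\big(Bb^{-3}+\dot q\,b^2\big).
$$

*For $\dot q>0$ the limit is smallest in absolute value at $b=(3B/(2\dot q))^{1/5}$. For $\dot q<0$ it vanishes at $b=(B/|\dot q|)^{1/5}$.*

**(iii)** *If $\dot q\neq0$ and $a(nh)^{2/5}$ tends to zero or infinity, then $(nh)^{4/5}|E_n|\to\infty$.*

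Under A.3 we have $(nh)^{-4/5}\le n^{-1/10}/(nh^2)$. Thus the bootstrap in (ii) is more accurate, by a power of $n$, than the limit quantile computed from the true $F$. Its error is $o(n^{-1/2})$ whenever $hn^{3/8}\to\infty$.

The term $V_n$ can also be removed. Define $\hat V_n$ by (3.1), with $\int f^2$ and $\sigma^2$ computed from $\tilde f_n$.

**Corollary 4.2** *Under A.1–5,*

$$
P(T_n>\hat q_n-\hat V_n)=\alpha-p(q)\dot q\,a^2+O(n^{-\kappa}e_n).
$$

*In particular, for every sufficiently small $\epsilon>0$, the choice $a=n^{-\epsilon}(nh)^{-2/5}$ gives a level error $O(n^{-2\epsilon}(nh)^{-4/5})$.*

**Remark 4.3** The quantile $q(F)$ is scale invariant, so $\dot q=0$ for normal errors. Negative values also occur. The process $\Gamma_F$ is an $F$-Brownian bridge plus $Zf$ with $Z\sim\mathcal N(0,\sigma^2)$. Hence $q(F)$ exceeds its value at the normal law when $\sigma^2\int f^3$ is large, as it is for suitable normal scale mixtures. By Lemma 5.5, $v\mapsto q(F*\mathcal N(0,v))$ is continuous and tends to the normal value as $v\to\infty$. Its right derivative must therefore be negative somewhere.

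**Remark 4.4** For $h\asymp n^{-0.3}$, the order used in the simulations of Neumeyer (2006), Corollary 4.1 gives $a\asymp n^{-0.28}$. This lies between the two orders tried there for the homoscedastic model. The three observations recalled in section 1 agree qualitatively with $\dot q=0$, $\dot q<0$ and $V_n>0$, respectively. Those simulations used kernel residuals, so they are not instances of our theorem.

## 5 Auxiliary results

Put

$$
s=a+\tau,\qquad \vartheta=\tau^4/s^3,\qquad \beta=\sqrt n\,\tau^2,\qquad z_n=\tau^2+n^{-1/2}\tau^2/s^2 .
$$

Then $n^{-3/8}\le\tau\le n^{-1/4}$, $\beta\le n^{-c}$, $n^{1/4}\le M\le N$ and $\tau M^{-1/2}=n^{-1/2}$.

We use a moment version of the notation of Erdős, Knowles and Yau (2013). Write $X\prec b$, or $X=O_\prec(b)$, if $(E|X|^\nu)^{1/\nu}=O(n^\epsilon b)$ for all $\nu\ge1$ and $\epsilon>0$, uniformly in indices and frequencies. Three rules are used throughout.

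- Such bounds can be multiplied and integrated, by the inequalities of Hölder and Minkowski.
- A sum of $J$ independent centered terms, each $\prec b$, is $\prec\sqrt J\,b$.
- Polynomially many such bounds hold simultaneously, in the form $|X|\le n^{o(1)}b$, outside an event of probability $O(n^{-1})$. This follows from Markov's inequality and a diagonal argument.

A quantity is called *negligible* if it is $\prec n^{-\kappa}e_n$ for some $\kappa=\kappa(c)>0$. Since $e_n\asymp s^2+\vartheta$, weighted geometric means show that $e_n$ dominates each of $\tau^{8/5}$, $\tau^2s^{-1/2}$, $\tau^{12/5}s^{-1}$ and $\tau^{16/5}s^{-2}$. Moreover $n\tau^{13/5}\ge n^{1/40}$. It follows that

$$
z_n,\quad \frac1{n\tau},\quad h^3,\quad \frac1{na},\quad \beta\tau^2a^{-1/2}\qquad\text{are negligible.} \tag{5.1}
$$

For the last two quantities in the case $a<\tau$, use $a\ge n^{-1/2}$ and $e_n\asymp\tau$.

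We write $\langle x,x'\rangle=\int xx'\,dy$ and $\langle x,x'\rangle_G=\int xx'\,dG$, with norms $\|\cdot\|_2$ and $\|\cdot\|_G$. We also use

$$
\|x\|_*=\int|x^\wedge|,\qquad \|x\|_{-1}=\big\|x^\wedge/(1+|\omega|)\big\|_2 .
$$

The projection onto the frequencies $|\omega|\le N$ is denoted by $\Pi$.

### 5.1 The residual process in the frequency domain

We treat the original and the bootstrap sample together. Let the errors have distribution $G$ and characteristic function $\varphi$, and put $R=\sqrt n(\hat F_n-G)$. Either $G=F$, or $G$ is a fixed realization of $\tilde F_n$ and $r=0$. Assume that $G$ is centered, that each of its absolute moments is $\prec1$, and that

$$
\varphi^{(\nu)}(\omega)\prec\Phi(\omega):=(1+|\omega|)^{-8}+n^{-1/2}(1+a|\omega|)^{-8},\qquad \nu=0,1,2 . \tag{5.2}
$$

These conditions hold for $F$, and Lemma 5.2 verifies them for $\tilde F_n$. Because $a\ge n^{-1/2}$, both $\int\Phi$ and $|\omega|\Phi(\omega)$ are bounded. Hence $\|g\|_\infty\prec1$. We also have $\varphi'(\omega)\prec|\omega|\Phi(\omega)$ and

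$$
|\langle x,x'\rangle_G|\prec\iint|x^\wedge(\omega)|\,|x'^\wedge(\eta)|\,\Phi(\omega+\eta)\,d\omega\,d\eta . \tag{5.3}
$$

Write $R=b+\sum_jR_j$, where $b=ER$ and $R_j$ is the centered contribution of cell $j$. The $R_j$ are independent. Put

$$
L_j=n^{-1/2}\sum_{i\in\mathcal I_j}\ell_G(\varepsilon_i),\qquad \xi_j=R_j-L_j .
$$

Covariances of complex variables are taken without conjugation. Those of $R_j^\wedge$ and $L_j^\wedge$ are $-N_j\Sigma_j/(n\omega\eta)$ and $-N_j\Sigma_G/(n\omega\eta)$, where

$$
\begin{aligned}
\Sigma_j(\omega,\eta)&=N_j^{-1}\sum_{i,l\in\mathcal I_j}\operatorname{Cov}(e^{\mathrm i\omega\hat\varepsilon_i},e^{\mathrm i\eta\hat\varepsilon_l}),\\
\Sigma_G(\omega,\eta)&=\varphi(\omega+\eta)-\varphi(\omega)\varphi(\eta)+J,\\
J&=-\eta\varphi'(\omega)\varphi(\eta)-\omega\varphi(\omega)\varphi'(\eta)-\sigma_G^2\omega\eta\,\varphi(\omega)\varphi(\eta).
\end{aligned}
$$

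**Lemma 5.1** **(i)** *For $|\omega|\le n^3$,*

$$
L_j^\wedge\prec M^{-1/2}(1+|\omega|)^{-1},\qquad \xi_j^\wedge\prec M^{-1/2}\min(\tau,|\omega|^{-1}).
$$

**(ii)** *We have $b^\wedge\prec\sqrt n\,\Phi(\omega)\min(\tau^2|\omega|,|\omega|^{-1})$. Consequently $\|\Pi b\|_*\prec\beta+\tau^2/s^2$, and $R^\wedge\prec(1+|\omega|)^{-1}$ for $|\omega|\le n^3$.*

**(iii)** *For $|\omega|,|\eta|\le N$,*

$$
\Sigma_j-\Sigma_G\prec z_n\big\{1+|\omega\eta|(\Phi(\omega)+\Phi(\eta))\big\}.
$$

*For $G=F$, one may replace $\Phi$ by $(1+|\omega|)^{-8}$ and $z_n$ by $\tau^2$.*

**Proof.** (i) The bound for $L_j$ follows from

$$
\ell_G(x)^\wedge(\omega)=\frac{\mathrm i}{\omega}\big(e^{\mathrm i\omega x}-\varphi(\omega)-\mathrm i\omega\varphi(\omega)x\big)\prec\frac{1+|x|}{1+|\omega|}.
$$

Put $d_i=\hat\varepsilon_i-\varepsilon_i$. Within a cell, $\sum d_i=-\sum\varepsilon_i$. Therefore $\xi_j^\wedge=(\mathrm i/\omega)M^{-1/2}(U-EU)$, where

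$$
U=N^{-1/2}\sum_{i\in\mathcal I_j}(e^{\mathrm i\omega\varepsilon_i}-\varphi(\omega))(e^{\mathrm i\omega d_i}-1)+\varphi(\omega)N^{-1/2}\sum_{i\in\mathcal I_j}(e^{\mathrm i\omega d_i}-1-\mathrm i\omega d_i).
$$

We can write $d_i=r_i-\theta_1v_{1i}-\theta_2v_{2i}$, where $v_1,v_2$ are orthonormal vectors with entries $O(\tau)$ and $\theta\prec1$. Apply Hoeffding's inequality to the first sum for each fixed $\theta$ in a grid of mesh $n^{-4}$ in $\{|\theta|\le n^\epsilon\}$. A union bound shows that this sum is $\prec\min(1,\tau|\omega|)$. The second term is $\prec\Phi(\omega)|\omega|\min(1,\tau|\omega|)$, and $|\omega|\Phi(\omega)$ is bounded.

(ii) The characteristic function of $\hat\varepsilon_i$ is

$$
\varphi_i(\omega)=e^{\mathrm i\omega r_i}\varphi\big(\omega(1-P_{ii})\big)\pi_i(\omega),\qquad \pi_i(\omega)=\prod_{l\ne i}\varphi(-\omega P_{il}). \tag{5.4}
$$

Put $\theta(\omega)=\min(1,\tau^2\omega^2)$. Then $\pi_i-1\prec\theta(\omega)$, so $\varphi_i=e^{\mathrm i\omega r_i}\{\varphi+O_\prec(\theta(\omega)\Phi)\}$. By (2.2), the average of $e^{\mathrm i\omega r_i}$ over a cell is $1+O(\theta(\omega))$. Now use $b^\wedge=(\mathrm i\sqrt n/\omega)(n^{-1}\sum_i\varphi_i-\varphi)$.

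(iii) We have $\theta(\omega)\Phi(\omega)=O(z_n)$. By the estimates in (ii), the terms with $i=l$ contribute $\varphi(\omega+\eta)-\varphi(\omega)\varphi(\eta)+O_\prec(z_n)$.

For $i\ne l$, put

$$
x_\nu=\omega(I-P)_{i\nu},\quad y_\nu=\eta(I-P)_{l\nu},\quad A_\nu=\varphi(x_\nu+y_\nu),\quad B_\nu=\varphi(x_\nu)\varphi(y_\nu).
$$

Apart from the factor $e^{\mathrm i\omega r_i+\mathrm i\eta r_l}$, the covariance equals

$$
\prod_\nu A_\nu-\prod_\nu B_\nu=\sum_\nu(A_\nu-B_\nu)\prod_{\nu'<\nu}A_{\nu'}\prod_{\nu'>\nu}B_{\nu'}. \tag{5.5}
$$

Let $\theta=\min\{1,\tau^2(1+|\omega|+|\eta|)^2\}$. Any product of factors with indices outside $\{i,l\}$ is $1+O_\prec(\theta)$. Both $A_i$ and $B_i$ equal $\varphi(\omega)+O_\prec(\theta\Phi(\omega))$, and similarly for $l$.

For $\nu\notin\{i,l\}$ we have $A_\nu-B_\nu=-\sigma_G^2x_\nu y_\nu+O_\prec(\theta|x_\nu y_\nu|)$. Since $P^2=P$, the sum of these $x_\nu y_\nu$ is $\omega\eta(P_{il}+O(\tau^4))$.

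For bounded $y$, the second derivative of $y\mapsto\varphi(x_i+y)-\varphi(x_i)\varphi(y)$ is $\prec\min(1,|\omega|)\Phi(\omega)$. Hence

$$
A_i-B_i=-\eta P_{il}\varphi'(\omega)+O_\prec(\tau^2\theta|\omega\eta|\Phi(\omega)),
$$

and similarly for $l$. Thus (5.5) equals $P_{il}J+O_\prec(\tau^2\theta|\omega\eta|\Phi(\omega)\Phi(\eta))$.

The rows of $P$ sum to one, and the $r_i$ sum to zero in each cell. Therefore

$$
N_j^{-1}\sum_{i\ne l}P_{il}e^{\mathrm i\omega r_i+\mathrm i\eta r_l}=1+O(\theta).
$$

It remains to note that $J\prec|\omega\eta|\Phi(\omega)\Phi(\eta)$ and $\theta\Phi(\omega)\Phi(\eta)=O(z_n(\Phi(\omega)+\Phi(\eta)))$. □

### 5.2 The resampling distribution and the bootstrap mean

Put $\varrho(G)=\|g-f\|_2+\int(1+y^2)|g-f|\,dy$, and let $\varphi_F$ be the characteristic function of $F$.

**Lemma 5.2** *There are a sequence $\lambda_n=n^{o(1)}$ with $\int_{|y|>\lambda_n}(1+y^2)\,dF\le n^{-2}$ and an event $\mathcal E_n$ of probability $1-O(n^{-1})$ on which the following holds uniformly. All residuals lie in $[-\lambda_n,\lambda_n]$, the law $G=\tilde F_n$ satisfies the assumptions of section 5.1, and*

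$$
\varphi=\varphi_F\,k^\wedge(a\,\cdot)+n^{-1/2}D,\qquad D^{(\nu)}\prec(1+a|\omega|)^{-8}\quad(\nu\le2),
$$

$$
\sigma_G^2-\sigma^2\prec a^2+n^{-1/2},\qquad \varrho(G)\prec a^2+(na)^{-1/2}.
$$

*In particular, $\varrho(G)^2$ is negligible.*

**Proof.** Since $\hat\varepsilon_i\prec1$, a suitable $\lambda_n$ exists, and the moment bounds follow. Let $\hat\varphi_n$ be the empirical characteristic function of the residuals, so that $D=k^\wedge(a\,\cdot)\sqrt n(\hat\varphi_n-\varphi_F)$. Lemma 5.1 for $F$ and a grid argument give $\sup_{|\omega|\le n^3}|\hat\varphi_n-\varphi_F|\prec n^{-1/2}$.

Take a smooth compactly supported $\zeta$ that equals one on $[-1,1]$. Up to $O(n^{-2})$, the $\nu$-th derivative of $\hat\varphi_n-\varphi_F$ is its convolution with the Fourier transform of $(\mathrm iy)^\nu\zeta(y/\lambda_n)/2\pi$. This transform has $L^1$ norm $O(\lambda_n^\nu)$, and its mass outside $[-n,n]$ is $O(n^{-1})$. This proves the bounds on $D^{(\nu)}$ for $|\omega|\le n^2$. For larger $|\omega|$ they follow from the decay of $k^\wedge$ and its derivatives.

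The variance bound follows from $D''(0)\prec1$. The bound on $\varrho$ follows from Plancherel's theorem, the Cauchy–Schwarz inequality on $[-2\lambda_n,2\lambda_n]$, and the decay of $f$ and $k$. □

Define

$$
b_0(y)=\beta\{2yf(y)+\sigma^2f'(y)\},\qquad w(\omega)=k^\wedge(a\omega)(\mu(\omega)-1).
$$

Let $\mathcal Mx$ be the function with Fourier transform $w\,(\Pi x)^\wedge$.

**Lemma 5.3** *Write $\beta'=\beta(\tau^2+a^2+n^{-1/2})+\sqrt n\,h^4$. Then $\Pi b=b_0+b'+d$ with $\|b'\|_2+\|b'\|_\infty\prec\beta'$. For $G=F$ we have $d=0$. For $G=\tilde F_n$, on $\mathcal E_n$,*

$$
\|d\|_2^2\prec\vartheta,\qquad\|d\|_\infty\prec1,\qquad\|d\|_{-1}\prec\tau^2s^{-1/2},
$$

*and $\|d-\mathcal MR_n\|_2^2$ is negligible.*

**Proof.** Comparing the factors of $\pi_i$ with normal characteristic functions gives

$$
\pi_i(\omega)-e^{-\sigma_G^2P_{ii}\omega^2/2}\prec\min\{1,\tau^4(\omega^2+|\omega|^3)\}. \tag{5.6}
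$$

For $G=F$, expand the three factors in (5.4) and use (2.2). This gives

$$
b^\wedge=-\mathrm i\beta(2\varphi_F'+\sigma^2\omega\varphi_F)+O_\prec\big(\beta'(1+|\omega|)^{-2}\big),
$$

and the first term is $b_0^\wedge$. The difference $b_0-\Pi b_0$ can be absorbed into $b'$.

For $G=\tilde F_n$, insert the decomposition of Lemma 5.2 into $\varphi(\omega(1-P_{ii}))\pi_i-\varphi(\omega)$, leaving $\pi_i$ unchanged. The part $\varphi_Fk^\wedge(a\,\cdot)$ differs from $\varphi_F$ by $O(a^2)$ in every Schwartz seminorm, so it gives $b_0+b'$ as before. The other part gives, for $|\omega|\le N$,

$$
d^\wedge(\omega)=\frac{\mathrm i}{n\omega}\sum_i\big\{D(\omega(1-P_{ii}))\pi_i(\omega)-D(\omega)\big\}\prec\frac{\min\{\tau^2(1+|\omega|),|\omega|^{-1}\}}{(1+a|\omega|)^8}.
$$

The three norm bounds follow by integration.

Finally, $(\mathcal MR_n)^\wedge=(\mathrm i/\omega)D\,(\mu-1)$ on $[-N,N]$. To pass from $d^\wedge$ to this function, replace $D(\omega(1-P_{ii}))$ by $D(\omega)$, apply (5.6), and replace $\sigma_G^2$ by $\sigma^2$. The squared $L^2$ errors of these steps are $\prec\tau^4/a$, $\tau^{1/3}\vartheta$ and $(a^2+n^{-1/2})^2\vartheta$, respectively. All three are negligible, the first because $\tau^4/a\le\tau^2$. □

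**Lemma 5.4** *Let $Q_n=\|\mathcal MR_n\|_F^2$. Then $Q_n-V_n$ is negligible.*

**Proof.** The odd function $w_1=w/\omega$ satisfies

$$
|w_1|+|\omega w_1'|\le C\min(\tau^2|\omega|,|\omega|^{-1})(1+a|\omega|)^{-8}.
$$

Hence $\|w_1\|_2^2=O(\vartheta)$, $\|w_1\|_\infty^2=O(\vartheta s)$ and $\|w_1'\|_2^2=O(\vartheta s^2)$. Take $G=F$ and put $y_j=\mathcal MR_j$. Lemma 5.1 gives $\|\mathcal Mb\|_F\prec\tau^2$ and $\|y_j\|_F\prec(\vartheta/M)^{1/2}$. It also shows that all partial sums of the $y_j$ have norm $\prec\vartheta^{1/2}$. It therefore suffices to study $\|\sum_jy_j\|_F^2$.

Its mean is

$$
-\sum_j\frac{N_j}{n(2\pi)^2}\iint_{[-N,N]^2}w_1(\omega)w_1(\eta)\Sigma_j(\omega,\eta)\varphi_F(-\omega-\eta)\,d\omega\,d\eta .
$$

The function $\Sigma_F-\varphi_F(\omega+\eta)$ is Schwartz in $(\omega,\eta)$. By Lemma 5.1(iii), we may thus replace $\Sigma_j$ by $\varphi_F(\omega+\eta)$ at a cost $O_\prec(\tau^2)$. Extending the integral to $\mathbb R^2$ costs $O(\tau\vartheta^{1/2}+\tau^2)$. Moreover,

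$$
\int w_1(\omega)w_1(\omega-v)\,d\omega=\|w_1\|_2^2+O(|v|\vartheta s).
$$

So, up to negligible terms, the mean is $(2\pi)^{-2}\|w_1\|_2^2\int|\varphi_F|^2=V_n$.

For fixed $x$, the same decomposition of $\Sigma_j$ gives

$$
\operatorname{Var}\langle y_j,x\rangle_F\prec M^{-1}(\vartheta s+\tau^3)\|x\|_F^2 .
$$

Here the term $\varphi_F(\omega+\eta)$ contributes $O(\|w_1\|_\infty^2)$ by Young's inequality. The other terms contribute $O_\prec(\tau^2\vartheta+\tau^4\sqrt N)$ by the Cauchy–Schwarz inequality.

The centered statistic is

$$
\sum_j\big(\|y_j\|_F^2-E\|y_j\|_F^2\big)+2\sum_j\Big\langle y_j,\sum_{l<j}y_l\Big\rangle_F .
$$

The first sum is $\prec\vartheta M^{-1/2}$. The second is a martingale. By Burkholder (1973, Theorem 21.1), its $L^\nu$ norm is bounded, up to a constant, by those of its conditional square function and its largest increment. It is therefore $\prec\{\vartheta(\vartheta s+\tau^3)\}^{1/2}+\vartheta M^{-1/2}$, which is negligible. □

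### 5.3 Perturbation of the Gaussian limit

Regard $C_G$ as an operator on $L^2(dy)$, and let $W_g$ be multiplication by $g$. Put

$$
K_G=C_GW_g,\qquad \chi_G(t)=\det(I-2\mathrm itK_G)^{-1/2},\qquad S_G=W_g(I-2\mathrm itK_G)^{-1}.
$$

Diagonalizing $W_g^{1/2}C_GW_g^{1/2}$ gives $\|S_G\|\le\|g\|_\infty$ and

$$
E\exp\big(\mathrm it\|\Gamma_G+v\|_G^2\big)=\chi_G(t)\exp\big(\mathrm it\langle v,S_Gv\rangle\big). \tag{5.7}
$$

**Lemma 5.5** *Let $G$ be centered, with $\varrho=\varrho(G)\le1$ and $g\le\lambda$ for some $\lambda\ge1$. Put $\delta=G-F$ and $\gamma=g-f$. Let $O_t$ denote bounds up to a factor $C\lambda^C(1+|t|)^C$.*

**(i)** *In the Hilbert–Schmidt norm, $\|K_G-K_F\|_{HS}=O(\lambda^C\varrho)$.*

**(ii)** *There are functions $\psi_t$, depending only on $F$, with $|\psi_t(y)|\le C(1+|t|)^C(1+|y|)$, such that*

$$
\chi_G(t)=\chi_F(t)\exp\big\{\mathrm it\langle\psi_t,\delta\rangle+|t|O_t(\varrho^2)\big\}
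$$

*whenever $\lambda^C(1+|t|)^C\varrho$ is sufficiently small.*

**(iii)** *We have $\|S_G-S_F-W_\gamma\|=O_t(\varrho)$. The operator $S_F-W_f$ maps $L^2$ into the Sobolev space $H^1$ with norm $O(|t|)$.*

**Proof.** Both laws are centered, so

$$
(1+y^2)|\delta(y)|+(1+|y|)|U_G(y)-U_F(y)|+|\sigma_G^2-\sigma^2|=O(\varrho).
$$

Insert this in the kernel $C_G(y,z)g(z)$ and use $\sup_y\|C_G(y,\cdot)\|_2=O(\lambda^C)$. This gives (i), and also $\|W_\gamma C_G\|_{HS}=O(\lambda^C\varrho)$.

Put $A_G=(I-2\mathrm itK_G)^{-1}=I+2\mathrm itC_GS_G$. Then

$$
S_G-S_F=W_\gamma+2\mathrm itW_\gamma C_GS_G+2\mathrm itW_fA_G(K_G-K_F)A_F,\qquad S_F-W_f=2\mathrm itW_fC_FS_F .
$$

Since $\sup_y\|\partial_yC_F(y,\cdot)\|_2<\infty$, assertion (iii) follows.

For (ii), use $\log\det(I-Y)=-\operatorname{tr}Y+O(\|Y\|_{HS}^2)$, which holds for trace class $Y$ with $\|Y\|_{HS}\le1/2$. It gives

$$
\log(\chi_G/\chi_F)=\mathrm it\operatorname{tr}\{A_F(K_G-K_F)\}+|t|O_t(\varrho^2).
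$$

Let $c_t$ be the kernel of $C_F+2\mathrm itC_FS_FC_F$. It is bounded and Lipschitz, with constants $O(1+|t|)$, and

$$
\operatorname{tr}(A_FK_G)=\int C_G(y,y)g(y)\,dy+2\mathrm it\iint c_t(z,y)f(y)C_G(y,z)g(z)\,dy\,dz .
$$

By (2.3), this is a polynomial expression in the increments $\delta$, $\gamma$, $U_G-U_F$ and $\sigma_G^2-\sigma^2$. Every term with at least two increments is $O_t(\varrho^2)$.

In the linear terms, $\gamma=\delta'$ is integrated against bounded Lipschitz functions, and we integrate by parts. We also substitute

$$
U_G(y)-U_F(y)=y\delta(y)-\int_{-\infty}^y\delta,\qquad \sigma_G^2-\sigma^2=-2\int y\delta(y)\,dy .
$$

The linear terms then take the form $\langle\psi_t,\delta\rangle$, with $\psi_t$ as stated. □

### 5.4 Gaussian approximation beyond the order $n^{-1/2}$

**Proposition 5.6** *Let $G=F$, or let $G=\tilde F_n$ for a sample in $\mathcal E_n$. Let $u$ be deterministic with $\|u\|_1+\|u\|_2\prec1$. Then*

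$$
\sup_x\Big|P\Big(\int R^2d\hat F_n+n^{-1/2}\langle R,u\rangle\le x\Big)-P\big(\|\Gamma_G+\Pi b\|_G^2\le x\big)\Big|
$$

*is negligible.*

**Proof.** *Step 1: reductions.* The residuals are almost surely distinct. The usual formula for the Cramér–von Mises statistic in terms of order statistics gives

$$
\int R^2d\hat F_n=\|R\|_G^2+n^{-1/2}\langle R,g\rangle+\frac1{6n}.
$$

We absorb $g$ into $u$. By Lemma 5.1 and the trivial bound $|R^\wedge|\le2\sqrt n/|\omega|$, we have $R^\wedge\prec\tau^2$ for $|\omega|>N$, and $\|R-\Pi R\|_2\prec\tau$. By (5.3), replacing $R$ by $\Pi R$ changes the statistic by $O_\prec(\tau^2)$. The same holds for $\Gamma_G$.

By Lemma 5.5(i), both $K_G$ and $\Pi C_G\Pi W_g$ converge in norm to $K_F$. For each fixed $K$, their $K$ largest eigenvalues are therefore eventually bounded away from zero. Hence the Gaussian statistics have characteristic functions $O(|t|^{-\nu})$ for every $\nu$, and they have bounded densities.

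It thus suffices to compare

$$
T'=\|\Pi R\|_G^2+n^{-1/2}\langle\Pi R,u\rangle\quad\text{and}\quad T''=\|\Pi(\Gamma_G+b)\|_G^2 .
$$

We suppress $\Pi$ for the rest of the proof. Write $\Gamma_G=\sum_j\Gamma_j$, where the $\Gamma_j$ are independent and Gaussian with the covariances of the $L_j$. Each of $R_j$, $L_j$ and $\Gamma_j$ has norm $\|\cdot\|_*\prec M^{-1/2}$, and their partial sums have norm $\prec1$. For fixed $x$, Lemma 5.1(i) and (5.3) give

$$
\langle x,\xi_j\rangle_G\prec\tau M^{-1/2}\|x\|_*,\qquad \|R_j\|_G^2-\|L_j\|_G^2\prec\tau/M . \tag{5.8}
$$

*Step 2: parity.* In this step and the next we omit factors $(1+|t|)^C$. Let $S$ be $b$ plus a sum, over distinct cells, of terms $R_j$ or $\Gamma_j$. Let $\Theta$ be a linear or cubic form with $|\Theta(x)|\le1$ for $\|x\|_*\le1$. We claim that

$$
n^{-1/2}E\big[e^{\mathrm it\|S\|_G^2}\Theta(S)\big]\prec n^{-1/2}\big(\|b\|_*+M^{-1/2}\big)\prec z_n+\frac1{n\tau}. \tag{5.9}
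$$

Deleting $b$ changes the expectation by $O_\prec(\|b\|_*)$. Next multiply the $R_j$, one at a time, by independent random signs. This preserves their first two moments, so by Taylor's formula the total change is $O_\prec(M\cdot M^{-3/2})$. The resulting sum is symmetric and the integrand is odd. Its expectation is zero, which proves (5.9).

*Step 3: small $t$.* By (5.9), the linear term in $T'$ changes $Ee^{\mathrm itT'}$ by $O_\prec(z_n+1/(n\tau))$. We remove it and replace the $R_j$ by the $\Gamma_j$, one at a time. The $j$-th replacement changes the characteristic function by $E[e^{\mathrm it\|S\|_G^2}\Delta_j(S)]$, where $S$ is as in step 2 and

$$
\Delta_j(x)=Ee^{\mathrm it(2\langle x,R_j\rangle_G+\|R_j\|_G^2)}-Ee^{\mathrm it(2\langle x,\Gamma_j\rangle_G+\|\Gamma_j\|_G^2)} .
$$

Expand both exponentials to order nine. The remainders add up to $O_\prec(M^{-4})$, and $M^{-4}\le n^{-1}$. It remains to compare the expectations of the monomials $\langle x,\cdot\rangle_G^{\nu}\|\cdot\|_G^{2\nu'}$, of degree $l=\nu+2\nu'$. The following bounds omit powers of $\|x\|_*$. For $l=1$ both expectations vanish.

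For $l=2$, the difference of the Fourier covariances is integrated against one of two weights. The first is $\prec\Phi(\omega+\eta)$. The second has modulus $|(xg)^\wedge(\omega)(xg)^\wedge(\eta)|$, where $(xg)^\wedge$ has supremum and $L^1$ norms $\prec\|x\|_*$. Use Lemma 5.1(i) on the strips $\min(|\omega|,|\eta|)\le\tau^2$, and Lemma 5.1(iii) elsewhere. Off the strips, the integral of $1/|\omega\eta|$ is $O(\log^2n)$. The difference is thus $\prec z_n/M$, and its sum over the cells is $\prec z_n$.

For $l\ge3$, the difference is $\prec\tau M^{-l/2}$. Indeed, (5.8) gives this bound when $R_j$ is replaced by $L_j$. Replacing the $N_j$ independent summands of $L_j$ by Gaussian ones then costs

$$
O_\prec\big(Nn^{-3/2}M^{-(l-3)/2}\big)=O_\prec(\tau M^{-l/2}).
$$

The terms with $l\ge4$ therefore add up to $O_\prec(\tau/M)$, and $\tau/M=1/(n\tau)$. The terms with $l=3$ are linear or cubic forms in $x$, of norm $\prec n^{-1/2}/M$, so (5.9) applies to them. Altogether,

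$$
Ee^{\mathrm itT'}-Ee^{\mathrm itT''}\prec(1+|t|)^C\Big(z_n+\frac1{n\tau}\Big). \tag{5.10}
$$

*Step 4: large $t$.* We show that for every small $\epsilon>0$,

$$
|Ee^{\mathrm itT'}|=O(n^{-1})\qquad\text{for } n^{6\epsilon}\le|t|\le n^{1-8\epsilon}\tau . \tag{5.11}
$$

Choose disjoint sets $\mathcal A,\mathcal B$ of cells with $|\mathcal A|\ge M/3$. Let $A$ and $B$ be the corresponding sums of the $R_j$, and let $A',B'$ be independent copies. Given the other cells, $T'$ is $2\langle A,B\rangle_G$ plus a function of $A$ plus a function of $B$. Two applications of the Cauchy–Schwarz inequality give Götze's bound

$$
|Ee^{\mathrm itT'}|^4\le Ee^{2\mathrm it\langle A-A',B-B'\rangle_G}=E\prod_{j\in\mathcal A}\Big|E\big[e^{\mathrm it'\langle\sqrt MR_j,x\rangle_G}\,\big|\,x\big]\Big|^2 , \tag{5.12}
$$

where $x=(M/|\mathcal B|)^{1/2}(B-B')$ and $t'=2t|\mathcal B|^{1/2}/M$.

For fixed $x$, let $v(x)=\operatorname{Var}\langle\ell_G(\varepsilon),x\rangle_G$. We claim that, with probability $1-O(n^{-4})$,

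$$
\|x\|_*\le n^\epsilon\quad\text{and}\quad v(x)\ge n^{-2\epsilon}. \tag{5.13}
$$

The first bound holds because $\|x\|_*\prec1$. For the second, project $x$ onto the $K$ leading eigenfunctions of the covariance of $\ell_G(\varepsilon)$ in $L^2(G)$. By step 1, $v(x)$ is at least a constant times the squared length of this projection.

The contribution of the $\xi_j$ to the projection is $\prec\tau^{1/2}$. The contribution $Z$ of the $L_j$ is a normalized sum of at least $N/C_0$ independent, identically distributed vectors, with nondegenerate covariance and third moments $\prec1$. Its characteristic function is therefore bounded by $e^{-c'|\theta|^2}$ for $|\theta|\le n^{\epsilon}$. The inequality of Esseen (1968) states that

$$
P(|Z|\le y)\le C_Ky^K\int_{|\theta|\le1/y}|Ee^{\mathrm i\theta\cdot Z}|\,d\theta .
$$

It gives $P(|Z|\le Cn^{-\epsilon})=O(n^{-K\epsilon})$. Taking $K\ge4/\epsilon$ proves (5.13).

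Now suppose that (5.13) holds and that $n^{5\epsilon}M^{-1/2}\le|t'|\le n^{-7\epsilon}/\tau$. Use (5.8) and the same third-moment bound for the summands of $L_j$. Each modulus in (5.12) is then at most

$$
\exp(-c't'^2n^{-2\epsilon})+|t'|\tau n^{2\epsilon}\le1-c''\min(1,t'^2n^{-2\epsilon}),
$$

where we used $\tau\le M^{-1/2}$. The product is therefore at most $\exp(-n^\epsilon)$.

The choice $|\mathcal B|=\lfloor M/2\rfloor$ covers $n^{6\epsilon}\le|t|\le n^{1/2-8\epsilon}$. The choice $|\mathcal B|=1$ covers $\sqrt M\,n^{5\epsilon}\le|t|\le n^{1-8\epsilon}\tau$. These ranges overlap, which proves (5.11).

*Step 5: conclusion.* By the Berry–Esseen smoothing inequality and the bounded density of $T''$, the Kolmogorov distance between $T'$ and $T''$ is at most

$$
C\int_{|t|\le t_0}\frac{|Ee^{\mathrm itT'}-Ee^{\mathrm itT''}|}{|t|}\,dt+\frac C{t_0}.
$$

Take $t_0=n^{1-8\epsilon}\tau$. For $|t|\le1/n$ the integrand is $\prec1$. Use (5.10) for $1/n\le|t|\le n^{6\epsilon}$. Beyond that, use (5.11) and the decay of $Ee^{\mathrm itT''}$. By (5.1), the bound is negligible if $\epsilon$ is small enough. □

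## 6 Proofs of the main results

Let $H$ and $H_n$ be the distribution functions of $T$ and $\|\Gamma_F+b_0\|_F^2$. By (5.7), the derivatives of $H_n$ differ from those of $H$ by $O(\beta^2)$. Hence $q_n^0=H_n^{-1}(1-\alpha)$ equals $q+O(\beta^2)$.

The quantity $\beta\beta'=\beta^2(\tau^2+a^2)+\beta\tau^2+h^3$ is negligible, and $\beta'=O(\beta)$. Proposition 5.6, Lemma 5.3 and (5.7) therefore show that

$$
\sup_x\big|P(T_n+n^{-1/2}\langle R_n,u\rangle\le x)-H_n(x)\big|\quad\text{is negligible} \tag{6.1}
$$

for every $u$ as in the proposition. In particular, $q_n-q_n^0$ is negligible.

**Proof of Theorem 2.1.** The statistic $T_n$ does not involve $a$, so we may use (6.1) with $a=\tau^{4/5}$. The error is then $o(\tau^{8/5})=o(\beta^2)$.

Let $b_\nu$ be the coordinates of $b_0/\beta$ in an orthonormal eigenbasis of the covariance of $\Gamma_F$ in $L^2(F)$, with eigenvalues $\lambda_\nu\ge0$. Then $\langle b_0,S_Fb_0\rangle=\beta^2\sum_\nu b_\nu^2/(1-2\mathrm it\lambda_\nu)$. Fourier inversion gives

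$$
H_n(q)=1-\alpha-\beta^2\sum_\nu b_\nu^2p_\nu(q)+O(\beta^4),
$$

where $p_\nu$ is the density of the independent sum $T+\lambda_\nu\chi_2^2$. Each $p_\nu(q)$ is positive. If all $b_\nu$ vanished, $f$ would be proportional to $e^{-y^2/\sigma^2}$ and would have variance $\sigma^2/2$, a contradiction. Finally, $\beta^2=1/(nh^2)$. □

**Proof of Lemma 3.1.** By Lemma 5.4, we may shrink $\mathcal E_n$ so that $Q_n-V_n$ is negligible on it. Fix a sample in $\mathcal E_n$, and put $G=\tilde F_n$, $\varrho=\varrho(G)$ and $v=\Pi b=b_0+b'+d$. Up to powers of $1+|t|$, Lemmas 5.3 and 5.5(iii) give

$$
\langle v,S_Gv\rangle-\langle v,S_Fv\rangle\prec\varrho\|v\|_2^2+\int v^2|\gamma|\prec\varrho(\beta^2+\vartheta^{1/2}).
$$

Using also the duality of $\|\cdot\|_{-1}$ and the $H^1$ norm, they give

$$
\langle v,S_Fv\rangle-\langle b_0,S_Fb_0\rangle-\|d\|_F^2\prec(\beta'+\tau^2s^{-1/2})(\beta+\vartheta^{1/2}).
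$$

Both right-hand sides are negligible. This follows from (5.1), from $\tau^2s^{-1/2}=O(e_n)$, and from the negligibility of $\varrho^2$ and $\beta\beta'$. By Lemma 5.3, $\|d\|_F^2-Q_n$ is negligible as well.

Now apply (5.7) and Lemma 5.5(ii). For $|t|\le n^\epsilon$, with $\epsilon$ small,

$$
Ee^{\mathrm it\|\Gamma_G+v\|_G^2}=Ee^{\mathrm it\|\Gamma_F+b_0\|_F^2}+\mathrm it\chi_F(t)\big\{V_n+\langle\psi_t,\delta\rangle\big\}+O(|t|n^{-\kappa}e_n).
$$

Here we used that $(\varrho+\vartheta)(\varrho+\vartheta+\beta^2)$ is negligible. For $|t|>n^\epsilon$, the three explicit terms decrease faster than any power of $t$. Define

$$
\psi(x,y)=-\frac1{2\pi}\int e^{-\mathrm itx}\chi_F(t)\psi_t(y)\,dt .
$$

Both $\psi$ and $\partial_x\psi$ are $O(1+|y|)$. After decreasing $\kappa$, Fourier inversion and Proposition 5.6 yield, uniformly in $x$,

$$
P^*(T_n^*\le x)=H_n(x)-p(x)V_n+\langle\psi(x,\cdot),\delta\rangle+O(n^{-\kappa}e_n),
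$$

where $P^*$ denotes probability given the sample. Since $p(q)>0$, it follows that

$$
\hat q_n=q_n^0+V_n-\frac{\langle\psi(q,\cdot),\delta\rangle}{p(q)}+O(n^{-\kappa}e_n). \tag{6.2}
$$

Next apply Lemma 5.5(ii) and the same inversion to $F*\mathcal N(0,v_0)$ as $v_0\downarrow0$. For this law $\varrho=O(v_0)$, and $\delta=v_0f'/2+O(v_0^2)$ in every Schwartz seminorm. Hence $\dot q$ exists, and

$$
\dot q=-\frac{\langle\psi(q,\cdot),f'\rangle}{2p(q)}.
$$

For $G=\tilde F_n$ and $k_a=k(\cdot/a)/a$, we have

$$
\delta=\tfrac12a^2f'+O(a^4)+n^{-1/2}k_a*R_n ,
$$

with the remainder again measured in Schwartz seminorms. Insert this in (6.2) and put

$$
u_n=p(q)^{-1}\{k_a*\psi(q,\cdot)\}\,I_{[-\lambda_n,\lambda_n]} .
$$

The truncation has a negligible effect by Lemma 5.2. This proves the lemma. □

**Proof of Theorem 3.2.** By Lemma 3.1, outside an event of probability $O(n^{-1})$, the inequality $T_n>\hat q_n$ reads

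$$
T_n+n^{-1/2}\langle R_n,u_n\rangle>q_n^0+V_n+\dot q\,a^2+O(n^{-\kappa}e_n).
$$

By (6.1) and the boundedness of $H_n'$,

$$
P(T_n>\hat q_n)=1-H_n(q_n^0+V_n+\dot q\,a^2)+O(n^{-\kappa}e_n).
$$

Since $H_n'(q_n^0)=p(q)+O(\beta^2)$, Taylor's formula completes the proof. □

**Proof of Corollary 4.2.** On $\mathcal E_n$, the estimates of $\int f^2$ and $\sigma^2$ have errors $O(\varrho(\tilde F_n))$. Hence $\hat V_n=V_n\{1+O(\varrho(\tilde F_n))\}$, so $\hat V_n-V_n$ is negligible. The proof of Theorem 3.2 now applies with $V_n$ deleted.

For $a=n^{-\epsilon}\tau^{4/5}$ we have $e_n\asymp n^{3\epsilon}\tau^{8/5}$. The last assertion therefore holds for all small $\epsilon\le\kappa/5$. □
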